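# Counting the Re-trainings Needed under Repeated Small Data Modification in Large-Scale Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear classifier whose training set is gradually overwritten by another one, and ask how many times it must be re-trained to stay within distance $\theta$ of the optimal classifier. The answer is bounded independently of the size of the dataset, but it depends on the order of the modifications. For the support vector machine with regularization parameter $\lambda$, the worst-case number is of order $1/(\lambda\theta)$ when instances are replaced one by one. It is of order $1/(\lambda\theta)^2$ when matrix elements are replaced in an arbitrary order, and also, up to logarithms, when features are replaced one by one. Our main result is that replacing the elements of a large dataset in random order gives the intermediate rate $\lambda^{-1}\theta^{-4/3}$. We prove matching upper and lower bounds, determine the dependence on the number of instances up to logarithms, and show that periodic re-training attains this rate in mean square.

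## 1 Introduction

This paper concerns a classifier that is used for a long time while its training data keep changing. Hanada, Shibagaki, Sakuma and Takeuchi [1] showed how to bound the distance between the old and the new optimal classifiers at a cost proportional to the size of the modification. They distinguished three scenarios: (a) spot, (b) instance and (c) feature modification. They also proposed to re-train only when the bound exceeds a tolerance $\theta$.

This proposal leads to a question. *If small modifications continue until the whole dataset has been replaced, how many re-trainings are necessary, and does the scenario matter?* All three scenarios connect the same two datasets, but the optimal classifier may travel very different routes between them.

Concretely, suppose that all instances of both datasets have norm at most one. For the support vector machine (SVM) we obtain the following worst-case numbers.

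| Order of the modifications | Necessary re-trainings |
|---|---|
| Instance by instance | $\Theta(\lambda^{-1}\theta^{-1})$ |
| Element by element, random order, many instances | $\Theta(\lambda^{-1}\theta^{-4/3})$ |
| Feature by feature | $\lambda^{-2}\theta^{-2}$, up to a factor $O(\log^3(1/\lambda))$ |
| Element by element, arbitrary order | $\Theta(\lambda^{-2}\theta^{-2})$ |

The duality gap criterion of [1] attains the last rate, so it is minimax optimal for arbitrary spot modifications.

The second row is the main contribution. Random positions are the natural model for spot modification, and they are used in the experiments of [1]. One might expect randomness to average the modifications into a smooth drift, giving the exponent $1$. This is what happens for smooth losses. With the hinge loss, however, the discreteness of the modifications survives averaging over any number of instances, and the exponent is exactly $4/3$.

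### 1.1 Related Works

Bounds on the solution after a data modification were developed in [1–5], and general safe regions were sharpened in [6]. These results concern one modification at a time and do not determine the number of re-trainings over a whole sequence. Our upper bound for instance modification is an immediate consequence of uniform stability [7], and we claim no novelty for it.

The closest counting results concern approximate solution paths. Giesen, Jaggi and Laue [8] maintain duality gap $\epsilon$ along a parameterized problem with $O(1/\epsilon)$ solutions. The count improves to $O(1/\sqrt\epsilon)$ for concavely parameterized problems [9] and for several regularization paths [10, 11]. With $\epsilon$ proportional to $\theta^2$, these correspond to the exponents $2$ and $1$. Their regularity assumptions in the parameter fail for a randomly overwritten matrix. One part of our proof adapts their idea of summing the changes of a slope. Numbers of necessary updates are also studied in consistent clustering [12] and, as flip numbers, in streaming [13].

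We use three standard tools: splitting a weighted sum into its largest terms and the rest [14], the influence bound for monotone Boolean functions [15], and Rademacher–Menshov chaining in its variational form [16]. We are not aware of earlier work on the counting problem above, or on the exponent $4/3$ in this setting.

## 2 Problem Setup and Background

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $e_j$ for the coordinate vectors. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Throughout, $0<\lambda,\theta\le c_0$ for a sufficiently small absolute constant $c_0$, and
$$\Lambda:=\log\frac1{\lambda\theta},\qquad n_0:=\lambda^{-3/2}\theta^{-4/3}.$$

### 2.2 Convex Regularized Learning Problems

A dataset is a matrix $Z\in\mathbb R^{n\times d}$ with rows $z_i=y_ix_i$, where $y_i=\pm1$ is the label. The classifier minimizes
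$$P_Z(w):=\frac1n\sum_{i\in[n]}\phi(z_i^\top w)+\frac\lambda2\|w\|^2 .$$
We assume that $\phi\ge0$ is convex, that $\phi(0)\le1$, and that all its subgradients lie in $[-1,0]$. Examples are the logistic loss, the smoothed hinge loss, and the hinge loss $\phi(r)=(1-r)_+$, which defines the SVM.

A vector $w$ is optimal if and only if there are multipliers $\alpha\in[0,1]^n$ with
$$n\lambda w=Z^\top\alpha,\qquad -\alpha_i\in\partial\phi(z_i^\top w).\tag{1}$$
For the SVM, the second condition requires $\alpha_i=1$ when the margin $z_i^\top w$ is below $1$, and $\alpha_i=0$ when it is above $1$. By strong convexity, a primal–dual pair $(w,\alpha)$ with duality gap $G$ satisfies
$$\|w-w^*\|^2\le 2G/\lambda ,\tag{2}$$
where $w^*$ is the optimum.

### 2.3 Renewal by Small Data Modifications

Let $Z^0,Z^1\in\mathbb R^{n\times d}$ have rows of norm at most one, and put $D:=Z^1-Z^0$. A *renewal* turns $Z^0$ into $Z^1$ by overwriting each element once with its final value. One step overwrites an element in a *spot renewal*, a row in an *instance renewal*, and a column in a *feature renewal*. Intermediate rows have norm at most $\sqrt2$.

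A *random renewal* is a spot renewal in uniformly random order. The matrices $Z^0,Z^1$ remain arbitrary and fixed. We realize the order by independent uniform times $T_{ij}\in(0,1)$:
$$Z(t)_{ij}=Z^0_{ij}+D_{ij}\,\xi_{ij}(t),\qquad \xi_{ij}(t):=\mathbf 1[T_{ij}\le t].$$
In any renewal, $w_t$ denotes the optimal classifier at time $t$.

### 2.4 Decision Making on Re-training

Let $N(\theta)$ be the largest number of time intervals $[s,t]$, sharing at most endpoints, such that $\|w_t-w_s\|>\theta$. This quantity measures the necessary re-trainings from both sides.

- Re-training exactly when the current classifier is more than $\theta$ from the optimum uses at most $N(\theta)$ re-trainings.
- Any method that always stays within $\theta$ of the optimum changes its classifier at least $N(2\theta)$ times, even if it knows the future.

Let $(\hat w,\hat\alpha)$ be the optimal pair from the last training, on data $\hat Z$, and let $\hat Z+E$ be the current data. The duality gap used in [1] is
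$$G=\frac1n\sum_i\Big[\phi\big((\hat z_i+E_i)^\top\hat w\big)-\phi(\hat z_i^\top\hat w)+\hat\alpha_iE_i^\top\hat w\Big]+\frac{\|E^\top\hat\alpha\|^2}{2\lambda n^2}.\tag{3}$$
The *gap criterion* re-trains when $\sqrt{2G/\lambda}>\theta$. By (2), it always stays within $\theta$ of the optimum.

## 3 The Number of Re-trainings during a Renewal

We begin with arbitrary orders.

**Theorem 1.** *In every renewal, both $N(\theta)$ and the number of re-trainings made by the gap criterion are at most $12/(\lambda\theta)^2$. In every instance renewal, $N(\theta)\le2/(\lambda\theta)$. Conversely, for the SVM, with suitable $d$ and arbitrarily large $n$, there are*

*(a) spot renewals with $N(\theta)\gtrsim(\lambda\theta)^{-2}$;*

*(b) instance renewals with $N(\theta)\gtrsim(\lambda\theta)^{-1}$;*

*(c) feature renewals with $N(\theta)\gtrsim(\lambda\theta)^{-2}/\log^3(1/\lambda)$.*

The next two theorems are our main results.

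**Theorem 2.** *Every random renewal with $n\ge\lambda^{-1/2}$ satisfies*
$$\mathbb E N(\theta)\lesssim\lambda^{-1}\theta^{-4/3}\Big(1+\Lambda^2\sqrt{n_0/n}\Big).$$
*If in addition $\phi$ is $\gamma^{-1}$-smooth (Property A of [1]), then $\mathbb EN(\theta)\le C_{\lambda,\gamma}\big(\theta^{-1}+\Lambda^2\theta^{-2}/n\big)$, where $C_{\lambda,\gamma}$ depends only on $\lambda$ and $\gamma$.*

**Theorem 3.** *For the SVM and every $n\ge\max\{\lambda^{-2},(\lambda\theta)^{-1}\}$, there are $d$, $Z^0$ and $Z^1$ whose random renewal satisfies*
$$\mathbb EN(\theta)\gtrsim\Lambda^{-2}\,\lambda^{-1}\theta^{-4/3}\Big(1+\sqrt{n_0/n}\Big).$$
*If $n\ge n_0\Lambda$, the factor $\Lambda^{-2}$ can be omitted.*

The proofs are given in Appendix A.

Thus the worst-case expected number is $\Theta(\lambda^{-1}\theta^{-4/3})$ once $n\ge\max\{\lambda^{-2},n_0\Lambda^4\}$. For fixed $\lambda$, and ignoring logarithms, there are two regimes:
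$$\theta^{-4/3}\quad\text{for }\theta\ge n^{-3/4},\qquad\qquad \theta^{-2}n^{-1/2}\quad\text{for }n^{-1}\le\theta\le n^{-3/4}.$$
The first regime extends below the sampling error $n^{-1/2}$. For this reason we analyze the finite dataset directly, without approximating its solution by a population solution. No assumption on the distribution of the margins is needed.

## 4 Periodic Re-training for Attaining the Rate

The number $N(\theta)$ does not tell us when to re-train. If the error is measured in mean square, a fixed schedule suffices and no monitoring is needed.

**Theorem 4.** *Consider a random renewal with $n\ge\lambda^{-1/2}$, and let $m\ge1/\lambda$ be a power of two. Re-training at the times $1/m,2/m,\dots$ gives*
$$\mathbb E\int_0^1\|w_t-w_{\lfloor mt\rfloor/m}\|^2\,dt\lesssim(\lambda m)^{-3/2}+\lambda^{-7/4}n^{-1/2}m^{-1}.$$
*In particular, $O\big(\lambda^{-1}\theta^{-4/3}(1+\sqrt{n_0/n})\big)$ re-trainings give mean squared error at most $\theta^2$.*

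The proof is given in Appendix A. A user who observes only the order of the modifications can generate their times in advance by sorting $nd$ independent uniform variables.

## 5 Examples

### 5.1 Where the Exponent 4/3 Comes From

The following informal calculation, for fixed $\lambda$, explains the main construction. Let the margin of an instance contain $K$ elements of effect $1/K$ each, and many tiny elements that cancel their mean drift. The margin then fluctuates as $S/K-t$ with $S\sim\mathrm{Bin}(K,t)$.

The hinge loss responds to the median of this variable. That median is a sawtooth in $t$, with period and amplitude about $1/K$. A fraction of about $K^{-1/2}$ of the instances sits at the median, so following the sawtooth gains about $K^{-3/2}$ in the objective. This gain pays for moving a suitably scaled coefficient by $\theta\approx K^{-3/4}$. The movement is repeated $K\approx\theta^{-4/3}$ times.

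### 5.2 The Gap Criterion under Random Order

The gap criterion keeps the exponent $2$ under random order. Take the SVM, $u=d^{-1/2}(1,\dots,1)$ and $R=(2\lambda)^{-1/2}$. Let every row change from $u/R$ to $2u/R$.

Fix $n$ and let $d\to\infty$. By the Glivenko–Cantelli theorem, the Gram matrix converges uniformly in $t$ to $R^{-2}\big((1+t)^2\mathbf 1\mathbf 1^\top+t(1-t)I\big)$. Put $f(t)=(1+t)^2+t(1-t)/n$. In the limit, (1) holds with $\alpha_i=1/(2f(t))$ and all margins equal to one. Hence both $\frac\lambda2\|w_t\|^2$ and the optimal value, which are continuous in the Gram matrix, converge uniformly to $1/(4f(t))$.

Since $f'\ge1$ and $f\le4$, the gap at time $t$ after training at time $s$ satisfies
$$G\ge \tfrac\lambda2\|w_s\|^2-P_{Z(t)}(w_t)\ge (t-s)/64-o(1).$$
The criterion therefore re-trains $\gtrsim\lambda^{-1}\theta^{-2}$ times with probability tending to one.

## 6 Conclusions

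We have determined how the number of necessary re-trainings depends on the order in which a dataset is renewed. The exponent of $1/\theta$ is $1$ for instances, $2$ for features and for arbitrarily ordered elements, and $4/3$ for randomly ordered elements of a large dataset. Logarithmic gaps remain in the feature scenario and in the term that depends on $n$. It also remains open whether a criterion as cheap as that of [1] can attain the exponent $4/3$ while guaranteeing the tolerance at every moment.

## Appendix A: Proofs

We first collect the lemmas. Lemma 4 contains the main estimate. Put $W:=\sqrt{2/\lambda}$.

**Lemma 1.** *Let $(w,\alpha)$ satisfy (1).*

*(i) $\|w\|\le W$. The same holds for the minimizer after deleting any loss terms.*

*(ii) Deleting the loss terms in a set $I$, keeping the factor $1/n$, moves the minimizer by at most $\sum_{i\in I}\|z_i\|/(n\lambda)$.*

*(iii) For all $E$ and $v$, $\;P_{Z+E}(v)\ge P_Z(w)+\frac\lambda2\|v-w\|^2-\alpha^\top Ev/n$.*

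*Proof.* For (i), compare the objective with its value at zero. For (ii), the reduced objective is $\lambda$-strongly convex and has the subgradient $\sum_{i\in I}\alpha_iz_i/n$ at $w$. For (iii), sum the inequalities
$$\phi((z_i+E_i)^\top v)\ge\phi(z_i^\top w)-\alpha_i\big(z_i^\top(v-w)+E_i^\top v\big)$$
and use $Z^\top\alpha=n\lambda w$. ∎

**Lemma 2.** *Let $\omega_j:=\frac1n\sum_i(|Z^0_{ij}|+|Z^1_{ij}|)$, and give element $(i,j)$ the weight $\mu_{ij}:=|D_{ij}|\omega_j/n$. The total weight is at most $4$. If the elements overwritten between times $s$ and $t$ have total weight $\mu$, then the gap (3) after training at time $s$ satisfies*
$$\|w_t-w_s\|^2\le 2G/\lambda\le3\mu/\lambda^2 .$$

*Proof.* The total weight is at most $\|\omega\|^2$, and $\|\omega\|\le2$ by the triangle inequality. By (1), $|\hat w_j|\le\omega_j/\lambda$. The $i$th bracket in (3) is at most $|E_i^\top\hat w|$, so the first term is at most $\mu/\lambda$. Since $\frac1n\sum_i|E_{ij}|\le\omega_j$, the second term is at most $\mu/(2\lambda)$. Now apply (2). ∎

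Let $\kappa(t):=(t(1-t))^{-1/2}$. This function is convex, and $\int_0^1\kappa=\pi$. For a function $f$ on $\{0,1\}^B$, let $\partial_jf$ be its value with bit $j$ set to $1$ minus its value with bit $j$ set to $0$.

**Lemma 3** (cf. [15]). *Let the bits $\xi_j$ be independent Bernoulli$(t)$ variables, and let $f$ take values in an interval of length $r$. Then*
$$\frac d{dt}\mathbb Ef=\sum_j\mathbb E\partial_jf,\qquad\sum_j|\mathbb E\partial_jf|\le\frac r2\sqrt B\,\kappa(t).$$

*Proof.* The identity is the product rule. Next, $\mathrm{Cov}(f,\xi_j)=t(1-t)\,\mathbb E\partial_jf$. For any signs $s_j$, Cauchy–Schwarz gives $\mathrm{Cov}(f,\sum_js_j\xi_j)\le\frac r2\sqrt{Bt(1-t)}$. ∎

For a random renewal, define $Q_m:=\sum_{k=1}^m\|w_{k/m}-w_{(k-1)/m}\|^2$.

**Lemma 4.** *If $n\ge\lambda^{-1/2}$ and $m\ge1/\lambda$, then*
$$\mathbb EQ_m\lesssim\lambda^{-3/2}m^{-1/2}+\lambda^{-7/4}n^{-1/2}.$$

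*Proof.* Put $\delta=1/m$ and fix an integer $B\ge1$. In each row, call the $B$ elements with largest $|D_{ij}|$ the *head* (all elements if $d\le B$), and call the others the *tail*. Since $\|D_i\|\le2$, tail elements satisfy $|D_{ij}|\le2/\sqrt B$.

Let $Z(a,b)$ have its heads as at time $a$ and its tails as at time $b$. Write $P_{a,b}$ for its objective. Choose the multipliers $\alpha_t$ as a function of $Z(t)$.

*Step 1: reduction to second differences.* Let $s$ and $t=s+\delta$ be grid times, and put
$$\Delta=w_t-w_s,\qquad E=Z(s,t)-Z(s,s)=Z(t,t)-Z(t,s).$$
Lemma 1(iii) gives
$$P_{s,t}(w_t)\ge P_{s,s}(w_s)+\tfrac\lambda2\|\Delta\|^2-\alpha_s^\top Ew_t/n,$$
$$P_{t,s}(w_s)\ge P_{t,t}(w_t)+\tfrac\lambda2\|\Delta\|^2+\alpha_t^\top Ew_s/n.$$
Define
$$F_t^\pm:=\big[P_{t\pm\delta,t}(w_t)-P_{t,t}(w_t)\big]+\alpha_t^\top\big(Z(t,t\pm\delta)-Z(t,t)\big)w_t/n.\tag{4}$$
Adding the two inequalities yields
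$$\lambda\|\Delta\|^2\le F_s^++F_t^-+(\alpha_s+\alpha_t)^\top E\Delta/n.$$
Put $\bar e_j=\frac1n\sum_i|E_{ij}|$. The last term is at most $2\|\bar e\|\|\Delta\|\le\frac\lambda2\|\Delta\|^2+2\|\bar e\|^2/\lambda$. Separating mean and variance gives
$$\mathbb E\|\bar e\|^2\le4\delta^2+4\delta/n.\tag{5}$$
The vectors $w_0,w_1$ are deterministic, and $\sum_j|D_{ij}w_j|\le2W$ whenever $\|w\|\le W$. Hence $\mathbb EF_0^+$ and $\mathbb EF_1^-$ are at most $2W\delta$. Summing over the grid,
$$\frac\lambda2\,\mathbb EQ_m\le4W\delta+\frac{8(\delta+1/n)}\lambda+\sum_{t\in\{\delta,\dots,1-\delta\}}\mathbb E(F_t^++F_t^-).\tag{6}$$

Each $F_t^++F_t^-$ is an average over rows. Fix an interior grid time $t$ and a row $i$. Let $v$ be the minimizer at time $t$ with the $i$th loss term deleted. It is independent of all the times $T_{ij}$ in row $i$. By Lemma 1,
$$\|v\|\le W,\qquad\|w_t-v\|\le h:=\sqrt2/(n\lambda).$$
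Also put $I_t=\int_{t-\delta}^{t+\delta}\kappa$. Then $\sum_tI_t\le2\pi$, and $2\delta\kappa(t)\le I_t$ by convexity.

*Step 2: the tail.* We have
$$\mathbb E\big[\xi_{ij}(t+\delta)+\xi_{ij}(t-\delta)-2\xi_{ij}(t)\,\big|\,\xi(t)\big]=\delta\kappa(t)^2\big(t-\xi_{ij}(t)\big).$$
Let $r$ have entries $D_{ij}(t-\xi_{ij}(t))$ on the tail and zero elsewhere. The second terms of (4) contribute at most $\delta\kappa(t)^2\,\mathbb E|r^\top w_t|$ for row $i$. The entries of $r$ are centered, mutually independent, and independent of $v$. Therefore
$$\mathbb E|r^\top w_t|\le\mathbb E|r^\top v|+h\,\mathbb E\|r\|\le\frac2{\kappa(t)}\Big(\frac W{\sqrt B}+h\Big).$$
The tail contribution is thus at most $I_t(W/\sqrt B+h)$.

*Step 3: the head, evaluated at $v$.* Let $z(a)$ be row $i$ of $Z(a,t)$, and put $\eta(a)=z(a)^\top v$. Condition on $v$ and on the tail of this row. Then $\phi(\eta(a))$ is a fixed function $f$ of at most $B$ independent Bernoulli$(a)$ bits. Let $g(a)$ be its expectation.

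By Lemma 3, $g'(a)=\mathbb E\sum_j\partial_jf$. Moreover, $|\sum_j\partial_jf|\le\sum_j|D_{ij}v_j|\le2W$ pointwise. Applying Lemma 3 to $\sum_j\partial_jf$ gives $|g''(a)|\le2W\sqrt B\,\kappa(a)$. Consequently
$$g(t+\delta)+g(t-\delta)-2g(t)\le2\delta W\sqrt B\,I_t.$$

*Step 4: replacing $v$ by $w_t$.* Let $\phi'$ denote the right derivative. Since $|z(t)^\top(w_t-v)|\le\sqrt2h$,
$$\begin{aligned}&\phi\big(z(t\pm\delta)^\top w_t\big)-\phi\big(z(t)^\top w_t\big)-\big[\phi(\eta(t\pm\delta))-\phi(\eta(t))\big]\\&\qquad\le h\,\|z(t\pm\delta)-z(t)\|_1+\int_{-\sqrt2h}^{\sqrt2h}\big|\phi'(\eta(t\pm\delta)+y)-\phi'(\eta(t)+y)\big|\,dy.\end{aligned}$$
The head of $D_i$ has $L_1$ norm at most $2\sqrt B$, so the first term has expectation at most $2h\delta\sqrt B$.

For fixed $y$, under the conditioning of Step 3, $\phi'(\eta(a)+y)$ is a function $f_y$ of the head bits with values in $[-1,0]$. Each $\partial_jf_y$ has constant sign because $\phi'$ is monotone. Condition on the uniform time at which each bit switches. The expected total variation of $f_y$ over $[t-\delta,t+\delta]$ is then
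$$\int_{t-\delta}^{t+\delta}\sum_j\mathbb E_a|\partial_jf_y|\,da\le\tfrac12\sqrt B\,I_t$$
by Lemma 3, where $\mathbb E_a$ refers to Bernoulli$(a)$ bits. The replacement therefore costs at most $4h\delta\sqrt B+\sqrt2h\sqrt B\,I_t$ for the two signs together.

*Step 5: conclusion.* Inserting Steps 2–4 into (6) gives
$$\lambda\,\mathbb EQ_m\lesssim\frac{W\sqrt B}m+\frac W{\sqrt B}+\frac{\sqrt B}{n\lambda}+\frac1{\lambda m}.$$
Choose $B=\lceil\min\{m,n\sqrt\lambda\}\rceil$ and use $1/(\lambda m)\le(\lambda m)^{-1/2}$. ∎

**Lemma 5.** *Let $m_1$ be the least power of two with $m_1\ge(\lambda\theta)^{-6}$, and let $m_0\le m_1$ be a power of two. Then*
$$\mathbb EN(\theta)\lesssim m_0+\theta^{-2}\Big(\sum_m\sqrt{\mathbb EQ_m}\Big)^2,$$
*where the sum runs over the powers of two in $[m_0,m_1]$.*

*Proof.* Divide $[0,1]$ into $m_1$ equal cells. Define the *excess* of a cell as the total weight, in the sense of Lemma 2, of the elements overwritten in it, minus the largest such weight.

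The squared excess is at most $\sum\mu_e\mu_{e'}$ over ordered pairs of distinct elements in the cell. Two elements share a cell with probability $1/m_1$, so the squared excesses have expected sum at most $16/m_1$. Outside an event of probability $O((\lambda\theta)^2)$, every excess is therefore at most $(\lambda\theta)^2/48$. Lemma 2 always gives $N(\theta)\le12/(\lambda\theta)^2$, so the exceptional event contributes $O(1)$ to the expectation.

On the good event, round each time down to the grid if it precedes the heaviest element of its cell, and up otherwise. This rounding is monotone, and by Lemma 2 it moves $w_t$ by at most $\theta/4$. The intervals defining $N(\theta)$ become non-overlapping grid intervals with increments greater than $\theta/2$.

At most $m_0$ of these contain a multiple of $1/m_0$ in their interior. Each of the remaining $N'$ intervals is a union of dyadic cells, with at most two cells of each length $1/m$ for $m_0\le m\le m_1$. Minkowski's inequality gives
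$$\frac\theta2\sqrt{N'}\le\sum_m\sqrt{2Q_m}.$$
Taking $L_2$ norms over the randomness finishes the proof. ∎

### A.1 Proof of Theorem 1

By Lemma 2, each interval counted by $N(\theta)$ has weight greater than $(\lambda\theta)^2/3$. The same holds for each period ending in a re-training by the gap criterion. The total weight is at most $4$, which proves the first bound. Replacing $k$ whole rows moves the optimum by at most $2k/(n\lambda)$, by Lemma 1(ii). This proves the second.

**(a)** Let $d=\lfloor(4\lambda\theta)^{-2}\rfloor$ and $Z^0=0$. Half of the rows of $Z^1$ equal $d^{-1/2}\mathbf 1$, and the others equal $-d^{-1/2}\mathbf 1$. Overwrite the columns in turn, and within each column overwrite the positive half first.

After a complete column, (1) holds with $w=0$ and $\alpha=\mathbf 1$. Halfway through column $j$, it holds with $w=e_j/(2\lambda\sqrt d)$ and $\alpha=\mathbf 1$, because all margins are at most $1/(2\lambda d)\le1$. This vector has norm at least $2\theta$. Hence $N(\theta)\ge d$.

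**(b)** Let $d=\lfloor(8\lambda)^{-1/2}\rfloor$, and let $n\ge2/(\lambda\theta)$ be a multiple of $4d$. Half of the rows equal $\mathbf 1/d$ throughout. In stage $j=1,\dots,d$, first $n/(4d)$ rows change from $-e_j$ to $0$. Then $n/(4d)$ other rows change from $0$ to $-e_j$.

Halfway through stage $j$, the optimum has $w_j=2d-1$ and all other coefficients equal to $-1$. Indeed, every nonzero row has margin one. Condition (1) holds with multiplier $2d(2d-1)\lambda\le1$ on the rows $\mathbf 1/d$, and multiplier $8d^2\lambda\le1$ on the rows $-e_l$.

Consecutive such optima are $2\sqrt2d$ apart, and one step moves the optimum by at most $\theta$. Cutting greedily whenever the displacement exceeds $\theta$ gives at least $d/\theta$ intervals between them. Thus $N(\theta)\ge d(d-1)/\theta$.

**(c)** Put $R=(6\lambda)^{-1/2}$. Let $J=2^r$ be maximal with $576(r+1)^3J\le R^2$, and put $\rho=24\sqrt{r+1}/R$. Let $L$ be the largest even integer not exceeding $(R/(8\theta))^2$.

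For $s\in[J]$, let $p_s$ be the indicator vector of the $r+1$ dyadic subintervals of $[J]$ that contain $s$. Decomposing $[t]$ into dyadic intervals gives a vector $q_t$ with
$$\|q_t\|\le\sqrt{r+1},\qquad q_t^\top p_s=\mathbf 1[s\le t].$$

Group $s$ has $L$ *entering* features, whose columns are initially zero, and $L$ *leaving* features, whose columns are finally zero. While present, they have the following values.

- Half of the rows have value $1/(R\sqrt L)$ on all entering features and zero on all leaving features.
- The other rows run equally often through all sign vectors $\varepsilon$. They have value $\rho\,\varepsilon^\top p_s/\sqrt L$ on the entering features of group $s$, and the opposite value on its leaving features.

The choice of $J$ makes all initial and final row norms at most one. In stage $t=1,\dots,J$, insert the entering features of group $t$, remove the remaining leaving features of group $t-1$, and then remove half of the leaving features of group $t$. After stage $J$, remove the remaining leaving features.

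Consider a moment just before one of the last $L/2$ removals of stage $t$. Let $x_s$ and $y_s$ be $L^{-1/2}$ times the sums of the coefficients of the present entering and leaving features of group $s$. The two types of margins are
$$\sum_sx_s/R\qquad\text{and}\qquad\rho\,\varepsilon^\top v,\quad v:=\sum_s(x_s-y_s)p_s.$$
Choosing $x_t=y_t=R$, with equal coefficients within each kind and all other groups zero, gives objective at most $\frac12+\frac32\lambda R^2=\frac34$.

At the optimum, the second half of the rows contributes at least $\frac12$, by Jensen's inequality. Hence $\sum_sx_s\ge R/2$. By Khintchine's inequality $\mathbb E|\varepsilon^\top v|\ge\|v\|/\sqrt3$, the same rows contribute at least $\rho\|v\|/(4\sqrt3)$. Hence $\|v\|\le6/\rho$, and $|q_t^\top v|\le R/4$.

Since $x_s=0$ for $s>t$ and $y_s=0$ for $s<t$, we have $q_t^\top v=\sum_sx_s-y_t$. It follows that $y_t\ge R/4$. Identical columns have equal coefficients, so the feature about to be removed has coefficient at least $R/(4\sqrt L)\ge2\theta$. Afterwards its coefficient is zero. Therefore
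$$N(\theta)\ge JL/2\gtrsim(\lambda\theta)^{-2}/\log^3(1/\lambda).\qquad∎$$

### A.2 Proof of Theorem 2

Apply Lemma 5 with the least power of two $m_0\ge\lambda^{-1}\theta^{-4/3}$. The sum has $O(\Lambda)$ terms. By Lemma 4,
$$\mathbb EN(\theta)\lesssim m_0+\theta^{-2}\big(\lambda^{-3/2}m_0^{-1/2}+\Lambda^2\lambda^{-7/4}n^{-1/2}\big),$$
which is the first claim.

Now let $\phi$ be $\gamma^{-1}$-smooth, and let $t=s+\delta\le1/2$. Put $\eta_i=z_i(s)^\top w_s$ and $\eta_i'=z_i(t)^\top w_s$. Strong convexity gives
$$\lambda\|w_t-w_s\|\le\|\nabla P_{Z(t)}(w_s)\|\le\|\bar e\|+\Big\|\frac1n\sum_i\big(\phi'(\eta'_i)-\phi'(\eta_i)\big)z_i(s)\Big\|,$$
where $\bar e$ is formed from $Z(t)-Z(s)$ and satisfies (5).

Given $\xi(s)$, the summands are independent. Moreover, $|\eta_i'-\eta_i|$ is at most $2W$ and has conditional mean at most $4\delta W$. Separating mean and variance gives $\mathbb E\|w_t-w_s\|^2\le C_{\lambda,\gamma}(\delta^2+\delta/n)$. Time reversal covers $[1/2,1]$. Thus $\mathbb EQ_m\le C_{\lambda,\gamma}(1/m+1/n)$ for even $m$. Apply Lemma 5 with $m_0\asymp1/\theta$. ∎

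### A.3 Proof of Theorem 3

We use two constructions with a common frame. Unused rows are zero. Below, "with high probability" means with probability at least $0.99$. The constant $c_0$ is chosen after all other absolute constants.

**The frame.** Let $K\ge1/\lambda$ be an integer with $16K\le n$. Let $\nu\asymp n$ be the largest multiple of $2K$ not exceeding $n/8$. Put
$$R:=\sqrt{2\nu/(n\lambda)}\asymp\lambda^{-1/2},\qquad g:=\frac R{4K},\qquad u:=K^{-1/2}\sum_{j\in[K]}e_j.$$
Note that $R\le\sqrt K/2$. The rows that involve the first $K$ features are:

- $2\nu$ constant rows $u/R$;
- for each $j\in[K]$ and each sign, $\nu/(2K)$ constant rows $u/R\pm\frac12(e_j-u/\sqrt K)$;
- $\nu$ *test rows*, whose restriction to these features is $u/R+p_i$, where
$$p_i=\frac{\sigma_i}{4\sqrt K}\sum_{j\in[K]}s_j\xi_{ij}(t)e_j.$$

Half of the test rows have $\sigma_i=1$, and half have $\sigma_i=-1$. The signs $s_j$ are specified later.

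Suppose that multipliers $\alpha_i\in[0,1]$ of the test rows satisfy
$$\Big|\sum_i\sigma_i\alpha_i\xi_{ij}(t)\Big|\le\nu/\sqrt K\qquad\text{for all }j\in[K].\tag{7}$$
We claim that the multipliers of the constant rows can be chosen so that $Z^\top\alpha/(n\lambda)$ equals $Ru$ on the first $K$ features. The constant rows then have margin exactly one, so these multipliers are admissible in (1).

To see this, put $f=\sum_i\alpha_ip_i$, so that $\|f\|_\infty\le\nu/(4K)$. Give the rows indexed by $(j,\pm)$ the multiplier $\frac12\mp2Kf_j/\nu\in[0,1]$. Their total contribution to $Z^\top\alpha$ is $\nu u/(2R)-f+(u^\top f)u$. Give the rows $u/R$ the total multiplier
$$\tfrac32\nu-\sum_i\alpha_i-R\,u^\top f.$$
This lies in $[0,2\nu]$, because $|R\,u^\top f|\le\nu/8$. All contributions add up to $2\nu u/R=n\lambda Ru$, which proves the claim.

**Case (i): $n\ge n_0\Lambda$.** Take $K=\lfloor c_1\lambda^{-1}\theta^{-4/3}\rfloor$ for a small absolute constant $c_1$, and take all $s_j=1$. Then $K\ge1/\lambda$, and $\nu/(K\log K)\gtrsim\lambda^{-1/2}$ is as large as needed.

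*Choice of times.* Let $S\sim\mathrm{Bin}(K,t)$. We use the fact that every median of $S$ lies in $[\lfloor Kt\rfloor,\lceil Kt\rceil]$ [17]. For each integer $k\in[K/4,3K/4]$, choose $t_k$ with $\Pr(S<k)=\Pr(S>k)$. Then $|Kt_k-k|\le1$, so Stirling's formula gives $\Pr(S=k)\asymp K^{-1/2}$ at $t_k$.

On $[1/8,7/8]$, the functions $\Pr(S\le k)$ and $\Pr(S\ge k)$ have derivatives $O(\sqrt K)$ in $t$. Hence there are absolute constants $a>0$ and $0<c_2\le1/4$ such that
$$\min\{\Pr(S\le k),\Pr(S\ge k)\}\ge\frac12+\frac{c_2}{\sqrt K}\qquad\text{for }t\in[t_k,\,t_k+a/K].\tag{8}$$
On this interval $k$ is the unique median. The intervals are therefore disjoint, and $|Kt-k|\le1$ on each.

*The remaining features.* Add one feature with constant value $-\sigma_i\ell$ in test row $i$, where
$$\ell^2:=\frac{2n\lambda g\sqrt K}{c_2\nu}\asymp\sqrt{\lambda/K}.$$
Denote its coefficient by $x$. Add also $K'$ *fine* features, each changing from $0$ to $-\sigma_i/(4\sqrt{K'})$ in test row $i$. Let $u'$ be the normalized all-ones vector on the fine features, and add $4\nu$ constant rows $u'/R$. In total $8\nu\le n$ rows are used, and all have norm at most one.

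*An idealized dataset.* Fix $t$ in the interval (8). For the moment, replace the fine part of each test row by its mean $-\sigma_it\,u'/4$. Put $S_i=\sum_{j\in[K]}\xi_{ij}(t)$. Let $w^\circ$ equal $Ru+Ru'$ on the two blocks, with
$$x=x^\circ(t):=g(k-Kt)/\ell.$$
Test row $i$ has margin $1+\sigma_ig(S_i-k)$. We show that $w^\circ$ is optimal with high probability.

If $S_i\ne k$, set $\alpha_i=\mathbf 1[\sigma_i(S_i-k)<0]$. On the rows with $S_i=k$, use a common multiplier $\beta_{\sigma_i}\in[0,1]$ for each sign. Condition (1) for $x$ requires
$$\sum_i\sigma_i\alpha_i=n\lambda g(Kt-k)/\ell^2,$$
and the right side has absolute value at most $c_2\nu/(2\sqrt K)$. As $\beta_\pm$ vary, the left side sweeps an interval. By (8), its lower endpoint has mean at most $-c_2\nu/\sqrt K$, and its upper endpoint has mean at least $c_2\nu/\sqrt K$. Both have variance at most $\nu$. The requirement can therefore be met except with probability $O(K/\nu)$.

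To check (7), bound its left side by
$$\Big|\sum_i\sigma_i\alpha_i\Big(\xi_{ij}-\frac{S_i}K\Big)\Big|+\sum_i\frac{|S_i-k|}K+\Big|\sum_i\sigma_i\alpha_i\Big|.$$

- The first sum is a combination, with coefficients in $[-1,1]$, of four sums over rows selected by $\sigma_i$ and the sign of $S_i-k$. Each has independent bounded terms, which are centered by exchangeability. Hoeffding's inequality makes the first term at most $\nu/(8\sqrt K)$ for all $j$, except with probability $O(Ke^{-c\nu/K})$ for an absolute $c>0$.
- Since $k$ is a median, $\mathbb E|S_i-k|\le\sqrt K/2$. Chebyshev's inequality makes the second term at most $3\nu/(4\sqrt K)$, except with probability $O(1/\nu)$.
- The third term is at most $\nu/(8\sqrt K)$.

Thus (7) holds. Finally, give the rows $u'/R$ the total multiplier $2\nu+\frac{Rt}4\sum_i\sigma_i\alpha_i\in[0,4\nu]$. This verifies (1) on the fine features, so $w^\circ$ is optimal.

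*The actual dataset.* Let $r_i$ be the fine part of test row $i$ minus its mean. Then $\|r_i\|^2\le1/16$. As $K'\to\infty$ with everything else fixed, $r_i^\top u'\to0$ and $r_i^\top r_l\to0$ for $l\ne i$, in probability.

Keep the multipliers above, and put
$$w':=Z(t)^\top\alpha/(n\lambda)=w^\circ+\sum_i\alpha_ir_i/(n\lambda).$$
The duality gap of $(w',\alpha)$ is $\frac1n\sum_i[(1-\eta_i)_+-\alpha_i(1-\eta_i)]$, where the $\eta_i$ are the actual margins. These differ from the idealized margins by at most $1/(16n\lambda)+o(1)$ on test rows, and by $o(1)$ elsewhere.

Each bracket is $1$-Lipschitz and vanishes at the idealized margin. For a test row with $S_i\ne k$, it vanishes within distance $g$ of that margin. Since $n\lambda g\gtrsim n/n_0\ge\Lambda$, these rows contribute nothing. With high probability, only $O(\nu/\sqrt K)$ test rows have $S_i=k$. For $K'$ large enough, (2) now gives
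$$\|w_t-w'\|^2\lesssim\frac1{n\lambda^2\sqrt K}\lesssim\theta^2\,\frac{n_0}n\le\frac{\theta^2}\Lambda.$$
Hence, with probability at least $0.9$, the optimal coefficient $x$ is within $\theta$ of $x^\circ(t)$.

Across the interval (8), $x^\circ$ changes by $ga/\ell\asymp(\lambda K)^{-3/4}$. This exceeds $3\theta$ when $c_1$ is small. Each of these $\asymp K$ disjoint intervals therefore has increment greater than $\theta$ with probability at least $0.8$. Thus $\mathbb EN(\theta)\gtrsim K$, which proves the theorem in this case.

**Case (ii): $n<n_0\Lambda$.** Let $C_1$ be a large absolute constant, and let $K$ be the largest even integer not exceeding $n\sqrt\lambda/(C_1^2\Lambda^3)$. The assumptions on $n$ give
$$n\lambda^{3/2}\ge n^{1/4}\ge(\lambda\theta)^{-1/4},$$
so $K\ge1/\lambda$. Also $\log K\lesssim\Lambda$, so $\nu/(K\log K)$ is again as large as needed.

Let half of the $s_j$ be $1$ and half be $-1$, and put $Y_i(t)=\sum_js_j\xi_{ij}(t)$. Give each test row a private feature with constant value $1/2$. All row norms are at most one. Set
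$$\alpha_i=\mathbf 1[\sigma_iY_i<0],$$
and give the private feature the coefficient $\alpha_i/(2n\lambda)$. With $Ru$ on the first $K$ features, the margin is $1+\sigma_igY_i+\alpha_i/(4n\lambda)$. This is consistent with $\alpha_i$, because $g\ge1/(4n\lambda)$.

By symmetry,
$$s_j\,\mathbb E[\xi_{ij}\operatorname{sign}Y_i]=\mathbb E|Y_i|/K\le1/(2\sqrt K).$$
The sum in (7) thus has mean at most $\nu/(4\sqrt K)$ in absolute value. By Hoeffding's inequality, at each fixed time (7) holds with high probability. On that event the proposed solution is optimal.

Put $\delta=C_1n\lambda^2\theta^2/\sqrt K$. The identity $(n\lambda^2\theta^2)^2=(n/n_0)^3/(n\sqrt\lambda)$ shows that $\delta\le1/K$. Consider an interval $[s,s+\delta]\subset[1/4,3/4]$.

The numbers of switched bits in the two halves of a test row at time $s$ are independent $\mathrm{Bin}(K/2,s)$ variables. Each lies within $\sqrt K$ of its mean with probability at least $7/8$. By Cauchy–Schwarz, they are equal and in this range with probability $\gtrsim K^{-1/2}$. On this event $Y_i(s)=0$, and each half has at least $K/16$ unswitched bits.

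Each unswitched bit switches during the interval with probability between $\delta$ and $4\delta$. So, with conditional probability $\gtrsim K\delta$, exactly one bit switches and it makes $\sigma_iY_i$ negative. Hence $\alpha_i$ changes with probability $\gtrsim\delta\sqrt K$, independently across test rows.

For $C_1$ large, the expected number of changes is at least $100(n\lambda\theta)^2\ge100$. By Chebyshev's inequality, more than $4(n\lambda\theta)^2$ changes occur with probability at least $0.9$. Each moves a different coefficient by $1/(2n\lambda)$. Thus $\|w_{s+\delta}-w_s\|>\theta$ with probability at least $0.8$. Summing over consecutive intervals,
$$\mathbb EN(\theta)\gtrsim\frac1\delta\asymp\Lambda^{-3/2}\lambda^{-1}\theta^{-4/3}\sqrt{n_0/n}.$$
Since $\sqrt{n_0/n}>\Lambda^{-1/2}$, this implies the stated bound. ∎

### A.4 Proof of Theorem 4

For a power of two $k$, write $t_{(k)}=\lfloor kt\rfloor/k$. The difference $w_{t_{(2k)}}-w_{t_{(k)}}$ is zero when $t$ lies in the left half of its cell of length $1/k$. Otherwise it equals the increment over that left half. Hence
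$$\int_0^1\|w_{t_{(2k)}}-w_{t_{(k)}}\|^2\,dt\le \frac{Q_{2k}}{2k}.$$
Except at the finitely many modification times, $w_{t_{(k)}}\to w_t$ as $k\to\infty$. Minkowski's inequality therefore gives
$$\Big(\mathbb E\int_0^1\|w_t-w_{t_{(m)}}\|^2dt\Big)^{1/2}\le\sum_{k=2m,4m,\dots}\sqrt{\mathbb EQ_k/k}.$$
Insert Lemma 4 and sum the two geometric series. ∎
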